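\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\eps}{\epsilon}

\title{Smoothed analysis with few random bits:\\
eigenvalue repulsion and low-rank semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothed analyses of the Burer--Monteiro method add a dense Gaussian matrix to the cost, and so require the $n^2$ storage that the method is meant to avoid. We construct an explicit substitute. It is generated from $\tilde O(k^2)$ random bits and multiplies a vector in time $\tilde O(nk)$. Added to any $n\times n$ matrix, it repels the $k$ smallest singular values from zero with the same exponent as Gaussian noise. The seed length is optimal up to logarithmic factors. As a consequence, $\tilde O(m)$ random bits make approximate second-order points with bounded residue nearly optimal for any penalized semidefinite program with $m$ constraints, at ranks within any constant factor above the Barvinok--Pataki bound. Taking $k\le2$, a polylogarithmic number of random bits gives every bounded matrix condition number $\tilde O(n)$, eigenvalue gaps $\tilde\Omega(n^{-3/2})$ if it is symmetric, and a shattered pseudospectrum. Earlier constructions for these tasks use at least linearly many bits.
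\end{abstract}

\section{Introduction}

Large semidefinite programs (SDPs) are often limited by memory before they are limited by time. Take an SDP with symmetric cost matrix $C$ and $m$ linear constraints $\calA(X)=\vb$, written in penalty form:
\begin{equation}\label{eq:pen}
\underset{X\succeq0}{\text{minimize}}\quad F_\mu(X)=\ip{C}{X}+\mu\|\calA(X)-\vb\|_2^2 .
\end{equation}
The data are usually sparse, while $X$ has $n^2$ entries. Burer and Monteiro~\cite{BM} substitute $X=UU^T$ with $U\in\R^{n\times k}$. The Barvinok--Pataki bound~\cite{Bar,Pat} suggests $k\approx\sqrt{2m}$.

The factored problem can have spurious second-order stationary points. Bhojanapalli, Boumal, Jain and Netrapalli~\cite{BBJN} showed that a small random perturbation removes them. If $G$ is a symmetric Gaussian matrix and $k=\tilde\Omega(\sqrt m)$, then approximate second-order points of
\begin{equation}\label{eq:fact}
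\underset{U\in\R^{n\times k}}{\text{minimize}}\quad \widehat L_\mu(U)=\widehat F_\mu(UU^T),\qquad \widehat F_\mu(X)=F_\mu(X)+\eta\ip{G}{X},
\end{equation}
are nearly optimal, provided their residues are bounded. However, $G$ is as large as the matrix $X$ that was factored away. It takes $n^2$ numbers to store, and it adds $n^2k$ operations to every gradient.

The proof in~\cite{BBJN} rests on \emph{eigenvalue repulsion}: for every fixed symmetric $M$, the probability that $M+G$ has $k$ eigenvalues in $[-\delta,\delta]$ decays like $\delta^{\Omega(k^2)}$. The exponent $k^2$ pays for a union bound over the $m$ multipliers, and this is where the rank $\sqrt m$ comes from. The obvious cheap perturbations lack this property. A diagonal or very sparse matrix gives exponent $k$ at best (Section~\ref{sec:sparse}). A low-rank matrix cannot remove a large kernel.

The same question arises well outside semidefinite programming. With $k=1$, such an estimate is the smoothed analysis of the condition number. With $k=2$, it controls eigenvalue gaps and the stability of eigenvectors. We therefore ask how much randomness, storage and time it takes to obtain Gaussian-strength repulsion for every matrix. We show that the randomness needed is independent of the dimension, up to logarithms.

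\subsection{Main results}
\begin{itemize}
\item We give an explicit random matrix $G$ with $\|G\|\le1$, determined by $\tilde O(k^2)$ bits and applicable to a vector in time $\tilde O(nk)$, such that for every symmetric $M$,
\[
\Pr\big[M+G\text{ has $k$ eigenvalues in }[-\delta,\delta]\big]\le\big(\delta\, n\, k^{O(1)}\,\mathrm{polylog}\big)^{k(k+1)/2}.
\]
Here the logarithms are in $n$ and in the smallest $\delta$ of interest. The analogous statement holds for Hermitian, real and complex matrices, each with its Gaussian exponent (Theorem~\ref{thm:main}).
\item We show that the seed length is optimal up to logarithmic factors, and that sparse perturbations cannot achieve this exponent (Proposition~\ref{prop:lower}).
\item We deduce the smoothed guarantee for~\eqref{eq:fact} whenever $k(k+1)/2\ge(1+\alpha)m$, for any fixed $\alpha>0$. At the least such rank, the perturbation occupies $\tilde O(m)$ bits (Theorem~\ref{thm:sdp}).
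\item We show that $\mathrm{polylog}(n)$ random bits, and $\tilde O(n)$ time per product, suffice to regularize the condition number, the eigenvalue gaps and the eigenvector condition number of any matrix (Corollaries~\ref{cor:cond}--\ref{cor:shatter}). The first two bounds match Gaussian noise in their dependence on $n$, up to logarithms.
\end{itemize}

\subsection{Prior work}

\noindent\textbf{Factorization methods:}
Boumal, Voroninski and Bandeira~\cite{BVB} proved that exact second-order points of smooth SDPs are optimal for almost every cost when $k(k+1)/2>m$. Some costs must be excluded~\cite{BBJN,OSV}. Approximate second-order points were handled by smoothed analysis in~\cite{BBJN,PJB}. Cifuentes and Moitra~\cite{CM} obtained polynomial bounds at ranks within any constant factor above the Barvinok--Pataki bound. These works perturb all entries of the cost independently. Our rank matches~\cite{CM}, and our passage from repulsion to optimality is that of~\cite{BBJN}. What is new is the perturbation.\\

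\noindent\textbf{Dense perturbations:}
Szarek~\cite{Sz} found the exponent $k^2$ for the small singular values of a real Gaussian matrix. Estimates that hold around an arbitrary matrix include those of Sankar, Spielman and Teng~\cite{SST}, Aizenman et al.~\cite{APSSS} and Nguyen~\cite{Ng}. The last of these is the one used in~\cite{BBJN}. Banks, Garza-Vargas, Kulkarni and Srivastava~\cite{BGKS} derived pseudospectral shattering from the cases $k=1,2$.\\

\noindent\textbf{Cheaper perturbations:}
A random diagonal separates the eigenvalues of a symmetric matrix~\cite{Min}, using $n$ random numbers. Shah, Srivastava and Zeng~\cite{SSZ} obtain shattering with polynomial bounds from $n^{1+\alpha}$ random entries, and with quasi-polynomial bounds from $O(n\log^2n)$ entries. Closest to our work, Chenakkod, Derezi\'nski, Dong and Rudelson~\cite{CDDR} obtain condition number $O(n)$ from $O(n\log n)$ random bits. We lose a polylogarithmic factor in the condition number and use exponentially fewer bits. All these perturbations, like ours, are oblivious to the input. See~\cite{DMMM} for adaptive ones. One can also shorten a seed by the probabilistic method, but the seed then indexes a table of dense matrices, which saves neither storage nor time.\\

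\noindent\textbf{Techniques:}
Following a Stieltjes transform along characteristics while low-rank terms are added goes back to Marchenko and Pastur~\cite{MP}. See~\cite{vSW} for its use at small scales, and~\cite{BC} for the $2\times2$ transform of a non-normal matrix. Randomized Hadamard transforms and limited independence are standard in dimension reduction~\cite{AC,KMN}. It is known that a random low-rank term removes a small kernel~\cite{SGG}. Our last step combines maximal-volume pivoting with the $2\times2$ pivots of Bunch and Parlett~\cite{BP}.

\subsection*{Notation}
We write $\sigma_i(M)$ for the $i$th largest singular value and $\us_i(M)$ for the $i$th smallest. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The norm $\|\calA\|$ is taken from the Frobenius to the Euclidean norm. The constants $c,c_0,c_1,\ldots$ and those hidden in $O(\cdot)$ are positive and absolute. A tilde hides powers of the precision parameter $\ell$ below, which is logarithmic in every application.

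\section{Short seeds suffice for eigenvalue repulsion}\label{sec:main}

Fix one of four \emph{classes} of square matrices, and let $\tau(k)$ be the real dimension of the space of $k\times k$ matrices in the class:
\[
\begin{array}{c|cccc}
\text{class}&\text{real symmetric}&\text{Hermitian}&\text{real}&\text{complex}\\\hline
\tau(k)&k(k+1)/2&k^2&k^2&2k^2
\end{array}
\]
This is also the codimension of the set of matrices of corank $k$, and it is the exponent that Gaussian noise achieves.

\begin{theorem}[Repulsion from a short seed]\label{thm:main}
Let $1\le k\le n$ and $\ell\ge\log_2(4n)$ be integers. In each class there is an explicit random $n\times n$ matrix $G$, with $\|G\|\le1$ always, that has the following properties.
\begin{enumerate}
\item $G$ is determined by $k^2\ell^{O(1)}$ uniform random bits.
\item Given these bits and a vector $x$, the product $Gx$ can be computed in $nk\,\ell^{O(1)}$ arithmetic operations with working memory $(n+k^2)\ell^{O(1)}$.
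\item Let $K=n(k\ell)^{c_0}$. For every matrix $M$ in the class, every $1\le i\le k$ and every $\delta\ge2^{-\ell}$,
\begin{equation}\label{eq:main}
\Pr\big[\us_i(M+G)\le\delta\big]\le(K\delta)^{\tau(i)}.
\end{equation}
\end{enumerate}
\end{theorem}

No bound on $\|M\|$ is assumed. Perturbations $\eta G$ of any size are therefore covered by applying the theorem to $M/\eta$. The proofs for this section are in Appendix~\ref{app:main}.

\subsection{The perturbation}
We may assume that $\ell$ is even and exceeds a large absolute constant. We also assume that $n\le2^\ell$ is a power of two. For other $n$, we round up and keep the top left block of the result. Set
\begin{equation}\label{eq:param}
q=2k\ell^2,\qquad h=k\ell^{15},\qquad d=h\ell^2,\qquad \rho=1+\frac1{5h\ell^2}.
\end{equation}
We have not optimized the powers of $\ell$. Let $N\ge0$ be the least integer with $h\rho^N\ge8n$, so that $N=O(h\ell^3)$. For $1\le j\le N$ let $r_j=\lfloor\rho^{N-j}\rfloor$. Let $H$ be the orthogonal Walsh--Hadamard matrix. Draw the following objects independently.
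\begin{itemize}
\item For $1\le j\le N$, two diagonal matrices $D_j$ and $D_j'$, each with $2q$-wise independent uniform signs. Let $O_j$ consist of the first $r_j$ columns of the orthogonal matrix $D_jHD_j'H$.
\item A matrix $V\in\{\pm n^{-1/2}\}^{n\times d}$ with $2kd$-wise independent uniform signs.
\item A $d\times d$ matrix $W$ in the class. Its $\tau(d)$ real coordinates (the free real and imaginary parts of its entries) are independent. Each is uniform on the midpoints of a partition of $[-1,1]$ into $2^\ell$ equal intervals.
\end{itemize}
The perturbation is
\begin{equation}\label{eq:G}
G=\frac1\Lambda\Big(\sum_{j=1}^NO_jO_j^T+VWV^T\Big),\qquad\Lambda=N+2d^2 .
\end{equation}

Limited independence only controls low-degree statistics, and the least singular value is far from being one. The geometric decay of the ranks $r_j$ gets around this. Each projection $O_jO_j^T$ only has to improve the spectrum at a scale that holds about $hr_j$ singular values. At that scale its effect is a first-order correction, which low moments do determine. The projections remove the large clusters of small singular values, and the small dense core $W$ deals with the at most $h$ that remain.

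\subsection{Removing large clusters}\label{sec:clusters}
Let $\calQ$ be the real vector space of matrices
\[
Q(a,z)=\begin{bmatrix}a&z\\-\bar z&a\end{bmatrix},\qquad a\in\R,\ z\in\Cx .
\]
Write $\re Q=a$, $|Q|=\|Q\|=(a^2+|z|^2)^{1/2}$ and $J=Q(0,1)$. A nonzero $Q\in\calQ$ has inverse $Q^*/|Q|^2\in\calQ$. For a $2n\times2n$ matrix $X$, let $\bt(X)$ be the $2\times2$ matrix of the traces of its four blocks, divided by $n$. For $M\in\Cx^{n\times n}$ and $\re Q>0$, define
\[
R_M(Q)=\left(\begin{bmatrix}0&M\\-M^*&0\end{bmatrix}+Q\otimes I_n\right)^{-1},\qquad\Phi_M(Q)=\bt(R_M(Q)).
\]
Then $\Phi_M(Q)\in\calQ$, and its real part is a smoothed density of small singular values:
\begin{equation}\label{eq:density}
\re\Phi_M(Q(a,z))=\frac1n\sum_{i=1}^n\frac{a}{a^2+\sigma_i(M+zI)^2}.
\end{equation}
Adding one projection acts on $\Phi$ like a small shift of its argument.

\begin{lemma}\label{lem:step}
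Fix $M\in\Cx^{n\times n}$ and $Q\in\calQ$ with $a=\re Q>0$ and $|\Phi_M(Q)|\le1/2$. Let $\Sigma=(J^{-1}+\Phi_M(Q))^{-1}$. If $r_j\le na/h$, then with probability at least $1-20e^{-q}$,
\[
\Big|\Phi_{M+O_jO_j^T}(Q)-\Phi_M\Big(Q+\frac{r_j}n\Sigma\Big)\Big|=O\Big(\frac1{h\ell^4}\Big).
\]
\end{lemma}

The shift increases $\re Q$ in proportion to the density~\eqref{eq:density}. So wherever the density is appreciable, the new matrix at a fine scale looks like the old matrix at a coarser scale. Iterating carries the trivial bound at scale $8$ down to scale $h/n$, losing only a factor of two overall.

\begin{lemma}\label{lem:flow}
For every $M\in\Cx^{n\times n}$, with probability at least $1-e^{-k^2\ell^2/2}$, the matrix $A=M+\sum_jO_jO_j^T$ satisfies
\begin{equation}\label{eq:regular}
|\Phi_A(Q(h/n,0))|\le1/4 .
\end{equation}
\end{lemma}

\subsection{Splitting the last cluster}
Under~\eqref{eq:regular}, small singular values of $A+VWV^T$ show up in a $d\times d$ matrix. Whenever the inverse exists, put
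\[
\Gamma(W)=V^T(A+VWV^T)^{-1}V .
\]

\begin{lemma}\label{lem:reduce}
Let $A$ be a fixed matrix satisfying~\eqref{eq:regular}. There is an integer $\nu=\nu(V)\ge0$, with $\Pr[\nu\ge t]\le e^{-ctd}$ for $1\le t\le k$, such that the following holds. If $\nu<i\le k$, $\|W\|\le2d$ and $A+VWV^T$ is invertible, then
\[
\sigma_i\big((A+VWV^T)^{-1}\big)\le nd^{c_1}\big(1+\sigma_{i-\nu}(\Gamma(W))\big).
\]
\end{lemma}

\begin{lemma}\label{lem:core}
Fix an invertible $A$ in the class and $V\in\R^{n\times d}$. Let $W$ be in the class, with independent real coordinates uniform on $[-1,1]$. For $1\le i\le d$ and $x>0$,
\[
\Pr[\sigma_i(\Gamma(W))>1/x]\le(6d^3x)^{\tau(i)}.
\]
\end{lemma}

The integer $\nu$ counts the directions that $V$ fails to detect. Each such direction lowers the exponent by at most $4k$ but has probability $e^{-cd}$. Since $d\gg k\ell$, the full exponent $\tau(i)$ survives, and Theorem~\ref{thm:main} follows.

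\section{Shorter seeds and sparse perturbations do not suffice}\label{sec:sparse}

\begin{proposition}\label{prop:lower}
Let $G$ be any random $n\times n$ matrix with $\|G\|\le1$.
\begin{enumerate}
\item If $G$ lies in a class, is determined by $s$ bits and satisfies~\eqref{eq:main} for some $K$, then $s\ge\tau(k)(\ell-\log_2K)$.
\item If $G$ is real and is determined by at most $\log_2n$ bits, there is a real $M$ such that $M+G$ is always singular.
\item Suppose $G$ is real symmetric, with at most $n(n-1)/(2k^2)$ nonzero off-diagonal entries in expectation. Then for each $\delta\in(0,1)$ there is a symmetric $M$ with
$\Pr[\us_k(M+G)\le2\delta]\ge\frac12(\delta/2)^k$.
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:lower} for the proof. By the first two statements, only the powers of $\ell$ in our seed length can be improved. By the third, even the exponent $\tau(2)=3$ requires $\Omega(n^2)$ nonzero entries if it is to hold down to all inverse-polynomial scales. A cheap perturbation must therefore be dense and implicitly represented.

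\section{Approximate second-order points: smoothed analysis in low memory}\label{sec:sdp}

We return to SDPs and use the real symmetric class. The proofs for this section are in Appendix~\ref{app:sdp}. First, repulsion holds simultaneously over a bounded affine family.

\begin{lemma}\label{lem:affine}
Let $\alpha\in(0,1]$, $p\in(0,1/2]$ and $\eta,\beta>0$. Let $k\le n$ satisfy $k(k+1)/2\ge(1+\alpha)m$. Draw $G$ from Theorem~\ref{thm:main} with
\begin{equation}\label{eq:ell}
\ell=\Big\lceil\frac{c_2}\alpha\log\frac{n(1+\beta/\eta)}{\alpha p}\Big\rceil .
\end{equation}
Fix a symmetric $C$ and a space $\mathcal L$ of symmetric matrices of dimension at most $m$. With probability at least $1-p$,
\[
\us_k(C+Y+\eta G)>\eta2^{-\ell}\qquad\text{for all }Y\in\mathcal L\text{ with }\|Y\|_F\le\beta .
\]
\end{lemma}

As in~\cite{BBJN}, call $U$ an $(\eps,\gamma)$-SOSP of~\eqref{eq:fact} if $\|\nabla\widehat L_\mu(U)\|_F\le\eps$ and $\lambda_{\min}(\nabla^2\widehat L_\mu(U))\ge-\gamma\sqrt\eps$.

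\begin{theorem}[Global optimality]\label{thm:sdp}
Fix an instance of~\eqref{eq:pen} with $\calA\ne0$, and a number $B>0$. Take $k$ and $G$ as in Lemma~\ref{lem:affine}, with $\beta=2\mu\|\calA\|B$. With probability at least $1-p$, every $(\eps,\gamma)$-SOSP $U$ of~\eqref{eq:fact} with
\[
\|\calA(UU^T)-\vb\|_2\le B\qquad\text{and}\qquad\eps\le\Big(\frac{\gamma\eta^24^{-\ell}}{2\mu\|\calA\|^2}\Big)^{2/3}
\]
satisfies, for all $X\succeq0$,
\[
\widehat F_\mu(UU^T)-\widehat F_\mu(X)\le\gamma\sqrt\eps\,\Tr X+\tfrac12\eps\|U\|_F .
\]
The same holds for the unperturbed $F_\mu$ with the additional term $\eta(\|U\|_F^2+\Tr X)$.
\end{theorem}

For fixed $\alpha$, the quantity $2^{-\ell}$, and hence the required accuracy, is inverse polynomial in the parameters. Residue bounds $B$ for compact SDPs and for positive definite costs are proved in~\cite[Sections~4.1 and~4.2]{BBJN}. Those proofs use only the operator norm of the perturbation, so they apply here too.

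With the least admissible $k$, the perturbation is stored in $\tilde O(m)$ bits. It adds $\tilde O(nk^2)$ operations to a gradient or Hessian-vector product, and its working memory $\tilde O(n+m)$ is no larger than that of $U$, up to logarithms. For Max-Cut, the storage of the perturbation drops from $n^2$ to $\tilde O(n)$, and its cost per gradient from $n^{5/2}$ to $\tilde O(n^2)$. For matrix completion, it takes about as much space as the observed entries.

\section{Applications}\label{sec:app}

For $k\le2$, Theorem~\ref{thm:main} removes almost all the randomness from three basic results of smoothed numerical linear algebra. Throughout this section $n\ge2$, $\eta\in(0,1]$, $p\in(0,1/2]$, $k=2$ and $\ell=\lceil c_3\log(n/(\eta p))\rceil$. Thus
\[
G\text{ uses }\ell^{O(1)}\text{ random bits},\qquad Gx\text{ takes }n\ell^{O(1)}\text{ operations},\qquad K=n\ell^{O(1)} .
\]
The proofs are in Appendix~\ref{app:app}.

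\subsection{Condition numbers}
\begin{corollary}\label{cor:cond}
For every real $M$, with probability at least $1-p$ we have $\us_1(M+\eta G)\ge p\eta/K$. If $\|M\|\le1$, the condition number of $M+\eta G$ is then $\tilde O(n/(\eta p))$.
\end{corollary}
Up to logarithms, this is the bound of~\cite{SST} for Gaussian noise of the same norm.

\subsection{Eigenvalue gaps}
\begin{corollary}\label{cor:gap}
For every real symmetric $M$ with $\|M\|\le1$, with probability at least $1-p$ the $n$ eigenvalues of $M+\eta G$ are pairwise at distance at least $\sqrt{p/6}\,(\eta/K)^{3/2}$.
\end{corollary}
The order $n^{-3/2}$ is that of the smallest gap in the Gaussian orthogonal ensemble scaled to norm one~\cite{FTW}. A random diagonal added to $M=0$ gives only $n^{-2}$.

\subsection{Pseudospectral shattering}
\begin{corollary}\label{cor:shatter}
For every complex $M$ with $\|M\|\le1$, with probability at least $1-p$ the $n$ eigenvalues of $M+\eta G$ are pairwise at distance $\Omega(p(\eta/K)^4)$, and its matrix of unit eigenvectors has condition number $O(nK^2/(\eta^2p))$.
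\end{corollary}
In each of the three cases, listing the seeds gives an explicit family of quasi-polynomially many matrices, most of which regularize any given input.

\section{Conclusions and perspectives}

The repulsion estimates behind the smoothed analysis of matrices can be obtained with an amount of randomness that depends on the size of the cluster to be split, and only polylogarithmically on the dimension. For the Burer--Monteiro method, this makes the smoothed guarantee compatible with low memory.

Two questions remain. First, our products cost $\tilde O(nk)$, and one may hope for $\tilde O(n+k^2)$. That would make smoothing essentially free for Max-Cut on sparse graphs. Second, our powers of $\ell$ are large, so the construction is not practical as it stands. For $k\le2$, an explicit seed of length $O(\log n)$ would give families of polynomial size.

\begin{thebibliography}{99}\small
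\bibitem{AC} N.~Ailon and B.~Chazelle. The fast Johnson--Lindenstrauss transform and approximate nearest neighbors. \emph{SIAM J. Comput.}, 39, 2009.
\bibitem{APSSS} M.~Aizenman, R.~Peled, J.~Schenker, M.~Shamis, and S.~Sodin. Matrix regularizing effects of Gaussian perturbations. \emph{Commun. Contemp. Math.}, 19, 2017.
\bibitem{BGKS} J.~Banks, J.~Garza-Vargas, A.~Kulkarni, and N.~Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. \emph{Found. Comput. Math.}, 23, 2023.
\bibitem{Bar} A.~Barvinok. Problems of distance geometry and convex properties of quadratic maps. \emph{Discrete Comput. Geom.}, 13, 1995.
\bibitem{BBJN} S.~Bhojanapalli, N.~Boumal, P.~Jain, and P.~Netrapalli. Smoothed analysis for low-rank solutions to semidefinite programs in quadratic penalty form. In \emph{COLT}, 2018. arXiv:1803.00186.
\bibitem{BC} C.~Bordenave and D.~Chafa\"i. Around the circular law. \emph{Probab. Surv.}, 9, 2012.
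\bibitem{BVB} N.~Boumal, V.~Voroninski, and A.~Bandeira. The non-convex Burer--Monteiro approach works on smooth semidefinite programs. In \emph{NIPS}, 2016.
\bibitem{BP} J.~Bunch and B.~Parlett. Direct methods for solving symmetric indefinite systems of linear equations. \emph{SIAM J. Numer. Anal.}, 8, 1971.
\bibitem{BM} S.~Burer and R.~Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Math. Program.}, 95, 2003.
\bibitem{CDDR} S.~Chenakkod, M.~Derezi\'nski, X.~Dong, and M.~Rudelson. Well-conditioned oblivious perturbations in linear space. arXiv:2604.23193, 2026.
\bibitem{CM} D.~Cifuentes and A.~Moitra. Polynomial time guarantees for the Burer--Monteiro method. In \emph{NeurIPS}, 2022.
\bibitem{DMMM} M.~Derezi\'nski, M.~Mahoney, R.~Meyer, and C.~Musco. From smoothed analysis to backward error: the power of adaptive perturbations. arXiv:2611.18545, 2026.
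\bibitem{FTW} R.~Feng, G.~Tian, and D.~Wei. Small gaps of GOE. \emph{Geom. Funct. Anal.}, 29, 2019.
\bibitem{GG} J.~von zur Gathen and J.~Gerhard. \emph{Modern Computer Algebra}. Cambridge University Press, third edition, 2013.
\bibitem{KMN} D.~Kane, R.~Meka, and J.~Nelson. Almost optimal explicit Johnson--Lindenstrauss families. In \emph{RANDOM}, 2011.
\bibitem{MP} V.~Marchenko and L.~Pastur. Distribution of eigenvalues for some sets of random matrices. \emph{Mat. Sb.}, 72, 1967.
\bibitem{Min} N.~Minami. Local fluctuation of the spectrum of a multidimensional Anderson tight binding model. \emph{Comm. Math. Phys.}, 177, 1996.
\bibitem{Ng} H.~Nguyen. Random matrices: overcrowding estimates for the spectrum. \emph{J. Funct. Anal.}, 275, 2018.
\bibitem{OSV} L.~O'Carroll, V.~Srinivas, and A.~Vijayaraghavan. The Burer--Monteiro SDP method can fail even above the Barvinok--Pataki bound. In \emph{NeurIPS}, 2022.
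\bibitem{Pat} G.~Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.}, 23, 1998.
\bibitem{PJB} T.~Pumir, S.~Jelassi, and N.~Boumal. Smoothed analysis of the low-rank approach for smooth semidefinite programs. In \emph{NeurIPS}, 2018.
\bibitem{RV} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 18, 2013.
\bibitem{SST} A.~Sankar, D.~Spielman, and S.-H.~Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.}, 28, 2006.
\bibitem{SSZ} R.~Shah, N.~Srivastava, and E.~Zeng. Sparse pseudospectral shattering. arXiv preprint, 2024.
\bibitem{SGG} J.~Sifuentes, Z.~Gimbutas, and L.~Greengard. Randomized methods for rank-deficient linear systems. \emph{Electron. Trans. Numer. Anal.}, 44, 2015.
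\bibitem{vSW} P.~von Soosten and S.~Warzel. Random characteristics for Wigner matrices. \emph{Electron. Commun. Probab.}, 24, 2019.
\bibitem{Sz} S.~Szarek. Condition numbers of random matrices. \emph{J. Complexity}, 7, 1991.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Preliminaries}

\noindent\textbf{Quadratic forms.}
We use the Hanson--Wright inequality~\cite{RV} in its moment form. For a vector $\xi$ of independent uniform signs, a complex matrix $A$ and $p\ge2$,
\begin{equation}\label{eq:HW}
\big(\mathbb E|\xi^TA\xi-\Tr A|^p\big)^{1/p}=O\big(\sqrt p\,\|A\|_F+p\|A\|\big).
\end{equation}
For even $p$, the expectation is that of a polynomial of degree $2p$ in $\xi$. Hence~\eqref{eq:HW} also holds for $2p$-wise independent signs. By Markov's inequality, a random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}$.

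\begin{lemma}\label{lem:entries}
Let $o_u,o_v$ be columns of $D_jHD_j'H$. For every $A\in\Cx^{n\times n}$,
\[
\Big\|o_u^TAo_v-\mathbf 1_{u=v}\frac{\Tr A}n\Big\|_{L^q}=O\Big(\frac{\sqrt q\,\|A\|_F+q\|A\|}n\Big).
\]
\end{lemma}
\begin{proof}
Index the coordinates by $\mathbb F_2^{\log_2n}$, so that $H_{xy}=(-1)^{x\cdot y}/\sqrt n$. Let $\xi,\xi'$ be the diagonals of $D_j,D_j'$, and let $X_u=\operatorname{diag}((-1)^{u\cdot x})_x$. Then
\[
o_u^TAo_v=\xi'^TB\xi'/n,\qquad B=X_uHD_jAD_jHX_v .
\]
The matrix $B$ has the same norms as $A$. So~\eqref{eq:HW}, applied conditionally on $\xi$, bounds the deviation of $o_u^TAo_v$ from $\Tr B/n$. Next, $HX_vX_uH$ is the permutation matrix of $x\mapsto x+u+v$, so
\[
\Tr B=\sum_x\xi_x\xi_{x+u+v}A_{x,x+u+v}.
\]
For $u=v$ this is $\Tr A$. For $u\ne v$ it is a quadratic form whose matrix has zero diagonal and keeps one entry of $A$ in each row and column. Both norms of that matrix are at most those of $A$, and~\eqref{eq:HW} applies again.
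\end{proof}

\noindent\textbf{Resolvents.}
Let $Q=Q(a,z)$ with $a>0$, and write $R=R_M(Q)$, $g=\re\Phi_M(Q)$ and $A=M+zI$. Direct multiplication gives
\begin{equation}\label{eq:blocks}
R=\begin{bmatrix}a(a^2+AA^*)^{-1}&-A(a^2+A^*A)^{-1}\\A^*(a^2+AA^*)^{-1}&a(a^2+A^*A)^{-1}\end{bmatrix}.
\end{equation}
This proves $\Phi_M(Q)\in\calQ$ and~\eqref{eq:density}. Since $R^{-1}-aI$ is skew-Hermitian,
\begin{equation}\label{eq:ward}
|\Phi_M(Q)|\le\|R\|\le\frac1a,\qquad R^*R=RR^*=\frac{R+R^*}{2a},\qquad\|R\|_F^2=\frac{2ng}a .
\end{equation}
We will use $\|\bt(X)\|\le\|X\|_*/n$ repeatedly. Let $E\in\calQ$ with $|E|\le a/2$, identify $E$ with $E\otimes I$, and put $R'=R_M(Q+E)$. Then $\|R'\|\le2/a$ and
\[
R'=R-R'ER=R-RER+RER'ER .
\]
In particular $\|R'\|_F\le2\|R\|_F$. It follows that
\begin{align}
|\Phi_M(Q+E)-\Phi_M(Q)|&\le4g|E|/a,\label{eq:lip}\\
\|\Phi_M(Q+E)-\Phi_M(Q)+\bt(RER)\|&\le4g|E|^2/a^2.\label{eq:taylor}
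\end{align}
Finally, $R_{M'}(Q)-R_M(Q)$ has rank at most $2\rank(M'-M)$ and norm at most $2/a$. Hence
\begin{equation}\label{eq:rank}
|\Phi_{M'}(Q)-\Phi_M(Q)|\le\frac{4\rank(M'-M)}{na}.
\end{equation}

\noindent\textbf{Padding.}
Let $G$ be a $2\times2$ block matrix with $\|G\|\le1$, and let $L=1+1/\delta$. Then
\begin{equation}\label{eq:pad}
\us_i\big((M\oplus LI)+G\big)\le\us_i(M+G_{11})+\delta .
\end{equation}
Indeed, $(M\oplus LI)+G$ maps $(x,-(LI+G_{22})^{-1}G_{21}x)$ to a vector of norm at most $\|(M+G_{11})x\|_2+\delta\|x\|_2$. Now apply the min-max principle.

\subsection{Removing large clusters}
Throughout this subsection, $\omega=\ell^{-4}$.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $r=r_j$, $R=R_M(Q)$ and $\Phi=\Phi_M(Q)$, and let $R_{\alpha\beta}$ be the four blocks of $R$. Consider the twenty matrices
\[
A=R_{\alpha\beta}\qquad\text{and}\qquad A=aR_{\alpha\beta}R_{\alpha'\beta'} .
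\]
By~\eqref{eq:ward} and $|\Phi|\le1/2$, each satisfies $\|A\|\le1/a$, $\|A\|_F^2\le n/a$ and $|\Tr A|\le n$. Put $\Delta_A=O_j^TAO_j-(\Tr A/n)I_r$. Since $na\ge h\ge q$, Lemma~\ref{lem:entries} bounds the $L^q$ norm of each entry of $\Delta_A$ by $O(\sqrt{q/(na)})$. The triangle inequality in $L^{q/2}$ then gives
\[
\big\|\,\|\Delta_A\|_F\big\|_{L^q}^2=O\Big(\frac{r^2q}{na}\Big)=O\Big(\frac{rq}h\Big)=O(r\ell^{-13}).
\]
So with probability at least $1-20e^{-q}$, all twenty matrices satisfy $\|\Delta_A\|_F^2\le\omega^3r/20$. Assume this from now on.

Each $\Delta_A$ has at most $\omega r/20$ singular values above $\omega$. Let $P\in\Cx^{r\times r'}$ be an isometry onto the orthogonal complement of all the corresponding right singular vectors, and put $O'=O_jP$. Then
\begin{equation}\label{eq:trim}
r-r'\le\omega r,\qquad\big\|O'^*AO'-(\Tr A/n)I_{r'}\big\|\le\omega\quad\text{for all twenty }A.
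\end{equation}
By~\eqref{eq:rank}, replacing $M+O_jO_j^T$ with $M'=M+O'O'^*$ changes the transform at $Q$ by at most $4\omega/h$.

Let $\bO=I_2\otimes O'$ and $\Psi=\bO^*R\bO$. By~\eqref{eq:trim}, $\|\Psi-\Phi\otimes I\|\le2\omega$. In particular $\|\Psi\|\le1$, and~\eqref{eq:ward} gives $\|R\bO\|^2\le1/a$ and $\|\bO^*R\|^2\le1/a$. Since $|\Sigma|\le2$, the matrix $J^{-1}\otimes I+\Psi$ is invertible, and its inverse is within $16\omega$ of $\Sigma\otimes I$. The Woodbury identity reads
\[
R_{M'}(Q)=R-R\bO\,(J^{-1}\otimes I+\Psi)^{-1}\bO^*R .
\]
Replacing the middle factor by $\Sigma\otimes I$ makes an error of rank at most $2r$ and norm at most $16\omega/a$. Therefore
\[
\Phi_{M'}(Q)=\Phi-\bt\big(R\bO(\Sigma\otimes I)\bO^*R\big)+O(\omega/h).
\]
The $(\alpha,\beta)$ entry of the subtracted term is
\[
\frac1n\sum_{\alpha',\beta'}\Sigma_{\alpha'\beta'}\Tr\big(O'^*R_{\beta'\beta}R_{\alpha\alpha'}O'\big)
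=\frac r{n^2}\sum_{\alpha',\beta'}\Sigma_{\alpha'\beta'}\Tr\big(R_{\beta'\beta}R_{\alpha\alpha'}\big)+O\Big(\frac{\omega r}{na}\Big),
\]
where we used~\eqref{eq:trim} and $|\Tr A|\le n$. With $E=(r/n)\Sigma$, this says that
$\Phi_{M'}(Q)=\Phi-\bt(RER)+O(\omega/h)$. Finally $|E|\le2a/h$, so by~\eqref{eq:taylor} the right-hand side equals $\Phi_M(Q+E)+O(h^{-2}+\omega/h)$. As $1/h\le\omega$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
For $0\le j\le N$, let $\Phi_j$ be the transform of $M+\sum_{t\le j}O_tO_t^T$. Define
\[
a_j=\frac{h\rho^{N-j}}n,\qquad
\calD_j=\{Q(a,z):a\ge a_j,\ |z|\le N-j\},\qquad
u_j=\max\Big\{\frac18,\ \sup_{\calD_j}|\Phi_j|\Big\}.
\]
Points with $a\ge8$ do not affect $u_j$, by~\eqref{eq:ward}. In particular $u_0=1/8$. It suffices to show $u_N\le1/4$. For $j\ge1$ we have $a_j<8$ and $a_j/(2h)\le r_j/n\le a_j/h$. Fix $j\ge1$ and suppose that $u_{j-1}\le1/4$.

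\emph{A bound that always holds.} Let $Q=Q(a,z)\in\calD_j$. The point $Q(\rho a,z)$ lies in $\calD_{j-1}$. Applying~\eqref{eq:lip} at that point gives
\[
|\Phi_{j-1}(Q)|\le u_{j-1}+(\rho-1)\le1/2 .
\]
Together with~\eqref{eq:rank}, this yields
\begin{equation}\label{eq:bad}
u_j\le u_{j-1}+5/h .
\end{equation}

\emph{A bound that usually holds.} Take a net of $\calD_j\cap\{a\le8\}$ with mesh $\omega/n\le\omega a_j/h$. It has $O((Nn/\omega)^3)=2^{O(\ell)}$ points, since $k\le n\le2^\ell$. The hypotheses of Lemma~\ref{lem:step} hold at each of them. Call step $j$ \emph{bad} if $u_{j-1}\le1/4$ and the conclusion of that lemma fails at some point of the net. Conditionally on the earlier steps, step $j$ is bad with probability at most $2^{O(\ell)}e^{-q}\le e^{-q/2}$.

Suppose step $j$ is not bad. Let $Q=Q(a,z)$ be in the net, and put $g=\re\Phi_{j-1}(Q)$ and $Q'=Q+(r_j/n)\Sigma$. We have $|Q'-Q|\le2a/h\le1$. Also $\re\Sigma=g/|J^{-1}+\Phi_{j-1}(Q)|^2\ge4g/9$, so that
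\[
\re Q'\ge a_j\Big(1+\frac{2g}{9h}\Big).
\]
If $g\ge\ell^{-2}$, then $\re Q'\ge\rho a_j=a_{j-1}$. Hence $Q'\in\calD_{j-1}$ and $|\Phi_{j-1}(Q')|\le u_{j-1}$.

If $g<\ell^{-2}$, then $\re\Phi_{j-1}(Q')\le3\ell^{-2}$ by~\eqref{eq:lip}. Multiplying the real part of $Q'$ by $\rho$ moves it into $\calD_{j-1}$. So~\eqref{eq:lip}, applied at $Q'$, gives
\[
|\Phi_{j-1}(Q')|\le u_{j-1}+12\ell^{-2}(\rho-1)\le u_{j-1}+3\omega/h .
\]
In both cases Lemma~\ref{lem:step} gives $|\Phi_j(Q)|\le u_{j-1}+O(\omega/h)$. By~\eqref{eq:lip} and~\eqref{eq:bad}, passing from the net to all of $\calD_j\cap\{a\le8\}$ costs at most $2\omega/h$. Thus
\begin{equation}\label{eq:good}
u_j\le u_{j-1}+O(\omega/h).
\end{equation}

\emph{Conclusion.} The probability that $k$ or more steps are bad is at most $N^ke^{-kq/2}\le e^{-kq/4}=e^{-k^2\ell^2/2}$. Otherwise, induction on $j$ using~\eqref{eq:bad} and~\eqref{eq:good} shows that
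\[
u_j\le\frac18+\frac{5k}h+O\Big(\frac{N\omega}h\Big)=\frac18+O\Big(\frac1\ell\Big)\le\frac14\qquad\text{for all }j\le N.\qedhere
\]
\end{proof}

\subsection{Splitting the last cluster}

\begin{lemma}\label{lem:see}
Fix a subspace $\mathcal K\subseteq\Cx^n$ of dimension at most $h$, and let $1\le t\le k$. The probability that $\mathcal K$ contains a $t$-dimensional subspace on which $\|V^Tx\|_2\le\|x\|_2/\sqrt n$ is at most $e^{-\Omega(td)}$.
\end{lemma}
\begin{proof}
An orthonormal basis $X\in\Cx^{n\times t}$ of such a subspace has $\sqrt n\|V^TX\|_F\le\sqrt t$. The orthonormal $t$-frames in $\mathcal K$ lie on a sphere of radius $\sqrt t$ in a space of real dimension at most $2ht$. So they have a net, consisting of frames, with Frobenius mesh $\sqrt{t/(nd)}$ and size at most $(1+2\sqrt{nd})^{2ht}=e^{O(ht\ell)}$. Since $\|V\|\le\sqrt d$, some frame $X_0$ in the net has $n\|V^TX_0\|_F^2\le4t\le td/2$.

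For fixed $X_0$, the quantity $n\|V^TX_0\|_F^2$ is a quadratic form in the signs of $V$. Its matrix $I_d\otimes X_0X_0^*$ is an orthogonal projection of rank $td$. Apply~\eqref{eq:HW} with an even $p$ that is a small constant multiple of $td$. The form is then at most $td/2$ with probability at most $e^{-p}$. A union bound completes the proof, because $d=h\ell^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Let $a=h/n$, and write $\sigma_s=\sigma_s(A)$. By~\eqref{eq:density} and~\eqref{eq:regular}, $\sum_sa/(a^2+\sigma_s^2)\le n/4$. Hence at most $h$ singular values of $A$ are at most $a$. Let $\Pi$ be the orthogonal projection onto the span of their right singular vectors. Let $T$ be the truncated pseudoinverse of $A$ that inverts only the singular values above $a$. Then $TA=I-\Pi$ and
\[
\|T\|_F^2\le\sum_s\frac2{a^2+\sigma_s^2}\le n^2,\qquad
\|T-A^*(a^2+AA^*)^{-1}\|_*\le\sum_s\frac a{a^2+\sigma_s^2}\le\frac n4 .
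\]
The second bound, with~\eqref{eq:blocks} and~\eqref{eq:regular}, gives $|\Tr T|\le n$.

Let $v_1,\ldots,v_d$ be the columns of $V$. Apply~\eqref{eq:HW} with $p=kd$ to the forms $\|Tv_s\|_2^2$, $\|T^*v_s\|_2^2$ and $v_s^TTv_{s'}$. Outside an event of probability $3d^2e^{-kd}$, the first two are all $O(kdn)$ and the third are all $O(kd)$. Consequently
\begin{equation}\label{eq:norms}
\|TV\|,\ \|V^TT\|\le d^{O(1)}\sqrt n,\qquad\|V^TTV\|\le d^{O(1)} .
\end{equation}

Let $Z$ be the truncated pseudoinverse of $V^T\Pi$ that inverts only the singular values above $n^{-1/2}$. Then $\|Z\|\le\sqrt n$ and $ZV^T\Pi=\Pi-\Pi_0$. Here $\Pi_0$ is the orthogonal projection onto a subspace of the range of $\Pi$ on which $\|V^Tx\|_2\le\|x\|_2/\sqrt n$. Let $\nu_1=\rank\Pi_0$, and define $\nu_2$ in the same way from $A^*$. Set $\nu=\nu_1+\nu_2$ if~\eqref{eq:norms} holds, and $\nu=k$ otherwise. Lemma~\ref{lem:see}, applied with $\lceil t/2\rceil$, gives $\Pr[\nu\ge t]\le e^{-ctd}$ for $1\le t\le k$.

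Now assume $\nu<k$, and write $A'=A+VWV^T$. From $I=TA+\Pi$ and $\Pi=ZV^T(I-TA)+\Pi_0$ we obtain
\[
I=YA+ZV^T+\Pi_0=YA'+Z_1V^T+\Pi_0,\qquad\text{where }Y=T-ZV^TT,\quad Z_1=Z-YVW .
\]
By~\eqref{eq:norms}, $\|Y\|\le d^{O(1)}n$, while $\|YV\|$ and $\|Z_1\|$ are at most $d^{O(1)}\sqrt n$. Multiplying on the right by $A'^{-1}$ gives
\[
A'^{-1}=Y+Z_1V^TA'^{-1}+(\text{rank}\le\nu_1).
\]
The same argument for $A^*$ and $W^*$ gives, after taking adjoints,
\[
A'^{-1}=Y_2+A'^{-1}VZ_2+(\text{rank}\le\nu_2),
\]
where $\|V^TY_2\|$ and $\|Z_2\|$ are at most $d^{O(1)}\sqrt n$. Substituting the second identity into the right-hand side of the first,
\[
A'^{-1}=Y+Z_1V^TY_2+Z_1\Gamma(W)Z_2+(\text{rank}\le\nu).
\]
Weyl's inequalities for singular values now give the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
The determinant of $A+VWV^T$ is a polynomial in the coordinates of $W$ that is nonzero at $W=0$. So $\Gamma=\Gamma(W)$ exists almost surely, and it belongs to the class. Suppose $\sigma_i(\Gamma)>1/x$, and put $y=1/(2dx)$. Choose index sets $I,I'$ of equal size to maximize
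\[
|\det\Gamma_{II'}|\,y^{-|I|},
\]
where the empty determinant is $1$. In the symmetric and Hermitian classes, maximize over $I=I'$ only.

We claim that the entries of $\Gamma_{II'}^{-1}$ have modulus at most $\sqrt2/y$, and that those of the Schur complement of $\Gamma_{II'}$ in $\Gamma$ have modulus at most $\sqrt2y$. In the real and complex classes, these entries are, up to sign, minors of order $|I|-1$ and $|I|+1$ divided by $\det\Gamma_{II'}$. Maximality bounds them by $1/y$ and $y$. In the other two classes, this argument bounds the diagonal entries. Deleting or adding two indices bounds the principal $2\times2$ minors of the two matrices by $1/y^2$ and $y^2$, using Jacobi's identity and the Schur determinant formula. This bounds the off-diagonal entries and proves the claim.

It follows that $\Gamma$ is within distance $\sqrt2dy<1/x$ of a matrix of rank $|I|$. Hence $|I|\ge i$.

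Now fix $I,I'$ of size $t$, and condition on all coordinates of $W$ outside the block $W_{I'I}$. Let $W$ and $\widetilde W$ differ only in that block, and let $\Gamma,\widetilde\Gamma$ be the corresponding matrices. The resolvent identity gives
$\Gamma_{II'}-\widetilde\Gamma_{II'}=\Gamma_{II'}(\widetilde W-W)_{I'I}\widetilde\Gamma_{II'}$. So, when the inverses exist,
\[
(\widetilde W-W)_{I'I}=\widetilde\Gamma_{II'}^{-1}-\Gamma_{II'}^{-1}.
\]
The blocks for which $\Gamma_{II'}^{-1}$ exists and has entries at most $\sqrt2/y$ therefore lie in a cube of side $2\sqrt2/y$ in $\R^{\tau(t)}$. This cube has probability at most $(3dx)^{\tau(t)}$. Since $\tau(t)\ge t$, a union bound over $I,I'$ gives
\[
\Pr[\sigma_i(\Gamma)>1/x]\le\sum_{t\ge i}d^{2t}(3dx)^{\tau(t)}\le\sum_{t\ge i}(3d^3x)^{\tau(t)} .
\]
If $6d^3x\le1$, this is at most $2(3d^3x)^{\tau(i)}\le(6d^3x)^{\tau(i)}$. Otherwise there is nothing to prove.
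\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By~\eqref{eq:pad}, it suffices to treat $n$ a power of two, at the price of a constant factor in $K$.

\emph{Norm, seed and cost.} Each $O_jO_j^T$ is an orthogonal projection, $\|V\|^2\le d$ and $\|W\|\le2d$. Hence $\|G\|\le1$. To obtain $s$ signs that are $t$-wise independent, evaluate a uniformly random polynomial of degree less than $t$ at $s$ points of a binary field with $O(\log s)$-bit elements, and keep one bit of each value. This takes $O(t\log s)$ random bits. Fast multipoint evaluation~\cite[Chapter~10]{GG} produces the signs in batches of $t$, with time and memory $t\ell^{O(1)}$ per batch. So the seed has length
\[
O(Nq\ell+kd\ell+d^2\ell)=k^2\ell^{O(1)} .
\]
A product $Gx$ takes $4N$ Walsh--Hadamard transforms and one product with each of $V^T$, $W$ and $V$. The signs are regenerated as they are needed. This gives the stated time and memory.

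\emph{Repulsion.} Let $W^{\mathrm c}$ have independent coordinates uniform on $[-1,1]$, and obtain $W$ by rounding them to midpoints. Replacing $W$ by $W^{\mathrm c}$ in~\eqref{eq:G} changes $G$ by at most $2d^22^{-\ell}/\Lambda\le\delta$ in norm. Choose a real $\zeta$ with $|\zeta|<\delta$ such that
\[
A=\Lambda(M+\zeta I)+\sum_jO_jO_j^T
\]
is invertible for each of the finitely many seeds. The event $\us_i(M+G)\le\delta$ implies
\begin{equation}\label{eq:event}
\us_i(A+VW^{\mathrm c}V^T)<3\Lambda\delta .
\end{equation}
Put $x=36nd^{c_1+3}\Lambda\delta\ge2^{-\ell}$. We show that~\eqref{eq:event} has probability at most $3x^{\tau(i)}$. We may assume $x\le1$.

By Lemma~\ref{lem:flow}, $A$ satisfies~\eqref{eq:regular} outside an event of probability $e^{-k^2\ell^2/2}\le2^{-2k^2\ell}\le x^{\tau(i)}$. Condition on such an $A$ and on $V$. If $\nu<i$, then by Lemma~\ref{lem:reduce} the event~\eqref{eq:event} implies, almost surely,
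\[
\sigma_{i-\nu}(\Gamma(W^{\mathrm c}))>\frac1{3nd^{c_1}\Lambda\delta}-1\ge\frac1{6nd^{c_1}\Lambda\delta}.
\]
By Lemma~\ref{lem:core}, this has probability at most $x^{\tau(i-\nu)}$. If $\nu\ge i$, we use the trivial bound $1=x^{\tau(0)}$. In every class, $\tau(i)-\tau(i-t)\le4kt$. Averaging over $V$ therefore bounds the probability of~\eqref{eq:event}, given $A$, by
\[
x^{\tau(i)}+\sum_{t=1}^ie^{-ctd}x^{\tau(i-t)}\le x^{\tau(i)}\Big(1+\sum_{t\ge1}\big(e^{-cd}\,2^{4k\ell}\big)^t\Big)\le2x^{\tau(i)} .
\]
The total is at most $3x^{\tau(i)}\le(3x)^{\tau(i)}$. Since $d$ and $\Lambda$ are $(k\ell)^{O(1)}$, this proves~\eqref{eq:main}.\qed

\section{Proofs for Section~\ref{sec:sparse}}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(1) Some value $G_0$ has probability at least $2^{-s}$. Taking $M=-G_0$, $i=k$ and $\delta=2^{-\ell}$ gives $2^{-s}\le(K2^{-\ell})^{\tau(k)}$.

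(2) List the values of $G$ as $G_1,\ldots,G_n$, with repetitions if needed. Let the $j$th column of $M$ be minus the $j$th column of $G_j$. Then $M+G_j$ has a zero column for every $j$.

(3) For a uniformly random set $I$ of $k$ indices, the expected number of nonzero off-diagonal entries of $G_{II}$ is at most $1/2$. So for some fixed $I$, the block $G_{II}$ is diagonal with probability at least $1/2$. Cover $[-1,1]^k$ by $\lceil1/\delta\rceil^k\le(2/\delta)^k$ cubes of side $2\delta$. For the center $y$ of one of them, $\|G_{II}-\operatorname{diag}(y)\|\le\delta$ with probability at least $\frac12(\delta/2)^k$. Let $M$ be diagonal, equal to $-y$ on $I$ and to $1+1/\delta$ elsewhere, and apply~\eqref{eq:pad}.
\end{proof}

\section{Proofs for Section~\ref{sec:sdp}}\label{app:sdp}

\begin{proof}[Proof of Lemma~\ref{lem:affine}]
Let $\delta=2^{-\ell}$ and $\tau=k(k+1)/2$. The ball of radius $\beta$ in $\mathcal L$ has an $\eta\delta$-net of size at most $((1+2\beta/\eta)/\delta)^m$. If the conclusion fails, then $\us_k((C+Y)/\eta+G)\le2\delta$ for some $Y$ in the net. Since $\tau-m\ge\alpha\tau/2$, Theorem~\ref{thm:main} bounds the probability of this by
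\[
\Big(\frac{1+2\beta/\eta}\delta\Big)^m(2K\delta)^\tau\le\Big(2K(1+2\beta/\eta)\,2^{-\alpha\ell/2}\Big)^\tau .
\]
We have $K\le n^{c_0+1}\ell^{c_0}$ and $\ell^{c_0}\le O(1/\alpha)^{c_0}\,2^{\alpha\ell/4}$. So the last parenthesis is at most $p$ when the constant $c_2$ in~\eqref{eq:ell} is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
The deterministic part of this argument is from~\cite{BBJN}. Assume the event of Lemma~\ref{lem:affine} for $\mathcal L=\operatorname{im}\calA^*$. Put
\[
S=\nabla\widehat F_\mu(UU^T)=C+\eta G+2\mu\calA^*(\calA(UU^T)-\vb).
\]
The residue bound gives $\us_k(S)>\eta2^{-\ell}$. Since $\nabla\widehat L_\mu(U)=2SU$, we have $\|SU\|_F\le\eps/2$. If $U$ has rank $k$, its range contains a unit vector $x$ with $\|Sx\|_2\ge\us_k(S)$, and so $\sigma_k(U)\us_k(S)\le\|SU\|$. Whatever the rank of $U$, it follows that
\[
\sigma_k(U)^2\le\frac{\eps^24^\ell}{4\eta^2}\le\frac{\gamma\sqrt\eps}{8\mu\|\calA\|^2}.
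\]
Choose a unit vector $z$ with $\|Uz\|_2=\sigma_k(U)$. For any unit vector $x$, the second-order condition in the direction $\dot U=xz^T$ gives
\[
-\gamma\sqrt\eps\le2x^TSx+2\mu\|\calA(\dot UU^T+U\dot U^T)\|_2^2\le2x^TSx+8\mu\|\calA\|^2\sigma_k(U)^2 .
\]
Hence $S\succeq-\gamma\sqrt\eps\,I$. By convexity,
\[
\widehat F_\mu(UU^T)-\widehat F_\mu(X)\le\ip{SU}{U}-\ip SX\le\tfrac12\eps\|U\|_F+\gamma\sqrt\eps\,\Tr X .
\]
The last assertion follows from $|\ip G{UU^T-X}|\le\|U\|_F^2+\Tr X$.
\end{proof}

\section{Proofs for Section~\ref{sec:app}}\label{app:app}

Every value of $\delta$ at which we invoke Theorem~\ref{thm:main} below is at least $(p\eta/K)^{O(1)}$. It therefore exceeds $2^{-\ell}$ when $c_3$ is large enough.

\begin{proof}[Proof of Corollary~\ref{cor:cond}]
Apply Theorem~\ref{thm:main} in the real class to $M/\eta$, with $i=1$ and $\delta=p/K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
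Let $\delta=\sqrt{p\eta/6}\,K^{-3/2}$. The spectrum of $M+\eta G$ lies in $[-2,2]$. If two eigenvalues are within $\eta\delta$ of each other, then both are within $\eta\delta$ of one of at most $6/(\eta\delta)$ fixed points $z\in\eta\delta\,\mathbb Z$. For that $z$ we have $\us_2((M-zI)/\eta+G)\le\delta$. The total probability is at most $6(K\delta)^3/(\eta\delta)=p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shatter}]
We follow the approach of~\cite{BGKS}. Let $A=M+\eta G$ and $L=K/\eta$. For fixed $z\in\Cx$, Theorem~\ref{thm:main} in the complex class gives
\[
\Pr[\us_1(A-zI)\le x]\le(Lx)^2,\qquad\Pr[\us_2(A-zI)\le x]\le(Lx)^8 .
\]
Let $w=c_4p/L^4$ with $c_4$ small. If two eigenvalues of $A$ are within $w$ of each other, then both are within $w$ of a point $z$ in a fixed net of size $O(w^{-2})$. Weyl's product inequality gives $\us_1(A-zI)\,\us_2(A-zI)\le w^2$. So either $\us_1(A-zI)\le w^{3/2}$ or $\us_2(A-zI)\le w^{1/2}$. Summed over the net, this has probability $O(L^2w+L^8w^2)\le p/2$.

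Next, cover $[-3,3]^2\subset\Cx$ by a grid of squares of side $w/2$, and let $x=c_4pw/L^2$. The grid lines have an $x$-net of size $O(1/(wx))$. Outside an event of probability $O(L^2x/w)\le p/2$, we have $\us_1(A-zI)>2x$ on this net, and hence $\us_1(A-zI)>x$ on all grid lines.

Outside the two events, each eigenvalue is alone in the interior of its square. Integrating the resolvent around that square bounds the norm of its spectral projector by $w/(\pi x)=O(L^2/p)$. Let $P$ be the matrix of unit eigenvectors. Then $\|P\|\le\sqrt n$, and the norms of the rows of $P^{-1}$ are the norms of the spectral projectors. Thus $\|P\|\,\|P^{-1}\|=O(nL^2/p)$.
\end{proof}

\end{document}
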